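\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,enumitem}
\setcitestyle{aysep={}}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{\underline{\bf Lemma}}
\newtheorem{Pro}{Proposition}
\newtheorem{Th}{\underline{\bf Theorem}}
\newtheorem{Rem}{\underline{\bf Remark}}
\def\trans{^{\top}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ba{{\boldsymbol\alpha}}
\def\bS{{\bf S}}
\def\W{{\bf W}}
\def\X{{\bf X}}
\def\Z{{\bf Z}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\mF{\mathcal{F}}
\def\mG{\mathcal{G}}
\def\mL{\mathcal{L}}
\def\mN{\mathcal{N}}
\def\dist{\operatorname{dist}}
\def\eop{\hfill$\square$}

\begin{document}

\title{\bf Nested Deep Learning Model\\A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spike detection in brain recordings calls for both a prediction and a ranking of the channels behind it. The Nested Deep Learning (NDL) model of \citet{wei2024} provides the two through a link function and a set of channel weights. However, the existing proof of their consistency expands the empirical likelihood to second order and has to control the derivatives of deep networks. We give a proof that differentiates no network. Convexity at one midpoint bounds the error of every component by the excess risk, and one union bound controls that risk. The argument also gives a convergence rate. It does without an assumed bound on the network size, which contradicts the other original conditions. It makes explicit a restriction on the depth that the original proof uses tacitly, and an example shows that such a restriction is needed.
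\end{abstract}

\section{Introduction}\label{sec:intro}

Recordings used in the diagnosis of epilepsy have many channels, and a spike may appear in only a few of them. In the NDL model \citep{wei2024}, inner networks assign weights to the channels, and an outer network turns the weighted signal into a spike probability. The fitted weights can be interpreted only if they converge to the true ones. The main theorem of that paper states that the weights and the outer function are both estimated consistently in $L_2$.

There is a substantial theory for related network estimators. \citet{sh2020} obtains an oracle inequality and rates for least squares over sparse ReLU networks. \citet{flm2021} treat Lipschitz losses with quadratic curvature, including the logistic loss. \citet{ohn2022}, \citet{bos2022} and \citet{yara2024} study the estimation of class probabilities. \citet{flm2020} recover parameter functions inside a structured model, assuming that the excess risk dominates the squared distance to the truth.

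Two difficulties arise for NDL. Firstly, a bound on the excess risk concerns the composite function and does not separate its components. Secondly, the available curvature condition is centered at the best network approximation of the truth, where the gradient of the risk need not vanish. \citet{wei2024}, whose proof is the only one we know, therefore bound the empirical score at that point, prove uniform concentration of the empirical Hessian, and solve a quadratic inequality.

We replace these steps by one observation. The excess risk is nonnegative at the midpoint between the estimator and the best approximation, whether or not that midpoint belongs to the network class. A nonnegative, strongly convex function can be small at both ends of a segment only if the segment is short. It then remains to bound the excess risk, which involves only the values of a bounded loss. The tools are classical. Midpoint inequalities are used by \citet{bjm2006} for convex classes, the exponential moment calculation is Bernstein's, and the counting of sparse networks follows \citet{sh2020}. Our contribution is the reduction of the NDL theorem to these tools. We prove each of them in the form needed, and the consistency proof quotes only the density of shallow networks \citep{leshno1993}.

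The original statement needs one repair. It contains a bound $M_L$ on the network size which cannot be constant under its other conditions, so that, read literally, it is vacuously true. We delete this assumption and prove the theorem under the remaining ones. The error tends to zero when the complexity term of the bound does. This restricts the depth, and the original proof takes the corresponding convergence for granted in its last step. Without any such restriction the conclusion is false.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:est} states the results. The conditions and the whole proof are in Sections~\ref{sec:cond}--\ref{sec:pth} of the supplementary material. Sections~\ref{sec:rel} and~\ref{sec:ex} contain a comparison with the original statement and two examples, none of which the proof uses.

We use the following notations. For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, and for a function it is the supremum norm on its domain. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We abbreviate $a\le Cb$ by $a\lesssim b$, and $a\lesssim b\lesssim a$ by $a\asymp b$.

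\section{Model}\label{sec:model}

An observation consists of a label $Y\in\{0,1\}$ and, for each channel $l=1,\ldots,d$, a signal $\X_l\in\mathbb R^T$ and a background $\Z_l\in\mathbb R^p$. The dimensions $d,T,p$ are fixed, and the data are $n$ independent copies $(Y_i,\X_i,\Z_i)$ of $(Y,\X,\Z)$. Real functions $\omega_1,\ldots,\omega_p$ generate the weights $\ba=(\alpha_1,\ldots,\alpha_p)\trans$ through
\[
\alpha_k(\X_l,\X)=\frac{\exp\{\omega_k(\X_l)\}}{\sum_{u=1}^d\exp\{\omega_k(\X_u)\}}.
\]
The weighted signal is the $T\times p$ matrix
\begin{equation}\label{eq:S}
\bS(\ba)=\sum_{l=1}^d\left\{\X_l\ba(\X_l,\X)\trans+{\bf 1}_T\ba(\X_l,\X)\trans\Z_l{\bf 1}_p\trans\right\},
\end{equation}
and $P_{\ba}$ denotes its distribution. For a pair $\theta=(g,\ba)$, with $g$ a real function, the logit and the loss are
\[
\eta_\theta=g\{\bS(\ba)\},\qquad \ell_\theta=h(\eta_\theta)-Y\eta_\theta,\qquad\text{where } h(x)=\log(1+e^x).
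\]
The model states that $\Pr(Y=1\mid\X,\Z)=h'(\eta_{\theta^*})$, where $\theta^*=(g^*,\ba^*)$ and $\ba^*$ is generated by $\omega_1^*,\ldots,\omega_p^*$. The functions $\omega_k$ are defined on a fixed cube containing the signals, and $g$ on a fixed cube containing the values of $\bS(\ba)$ for all weights $\ba$.

\section{Deep Learning Estimation}\label{sec:est}

Let $\sigma(x)=\max(x,0)$, and let $\sigma_{\bf v}(\x)=\sigma(\x-{\bf v})$ entry-wise. The class $\mF(L,{\bf p},s,F)$ consists of the networks
\[
\x\mapsto\W_L\sigma_{{\bf v}_L}\W_{L-1}\cdots\W_1\sigma_{{\bf v}_1}\W_0\x
\]
with widths ${\bf p}$, all parameters in $[-1,1]$, at most $s$ nonzero parameters, and supremum norm at most $F$. The true functions lie in the classes of \citet{sh2020}.

\begin{Def}
The class $\mG(q,{\bf d},{\bf t},{\boldsymbol\beta},K)$ consists of the real functions $f_q\circ\cdots\circ f_0$, where $f_u$ maps $[a_u,b_u]^{d_u}$ into $[a_{u+1},b_{u+1}]^{d_{u+1}}$, all $|a_u|,|b_u|\le K$, and each coordinate of $f_u$ is a function of $t_u$ variables in the $\beta_u$-H\"older ball of radius $K$. Its rate is
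\[
\phi_n=\max_{0\le u\le q}n^{-2\beta_u^*/(2\beta_u^*+t_u)},\qquad \beta_u^*=\beta_u\prod_{v>u}\min(\beta_v,1).
\]
\end{Def}

For each index $f\in\{g,\omega_1,\ldots,\omega_p\}$ we have a network class $\mF_f=\mF(L_f,{\bf p}_f,s_f,F_f)$, and a class $\mG_f$ with rate $\phi_{fn}$ that contains $f^*$. In particular $\|f^*\|_\infty\le K_f$. Let $\gamma\in(0,1]$ be a H\"older exponent of $g^*$; one may always take $\gamma=\prod_u\min(\beta_{gu},1)$.

Let $\Theta$ be the set of pairs $(g,\ba)$ with $g\in\mF_g$ and $\ba$ generated by $\omega_k\in\mF_{\omega_k}$. The estimator $\wh\theta=(\wh g,\wh\ba)$ is any minimizer over $\Theta$ of
\[
\mL(\theta)=n^{-1}\sum_{i=1}^n\ell_\theta(Y_i,\X_i,\Z_i).
\]
Let $g_0$ and $\omega_{0k}$ be best uniform approximations of $g^*$ and $\omega_k^*$ in their network classes, and let $\theta_0=(g_0,\ba_0)$ be the resulting element of $\Theta$. The approximation errors and the complexity term are
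\begin{gather*}
A_g=\|g_0-g^*\|_\infty,\qquad A_\omega=\max_k\|\omega_{0k}-\omega_k^*\|_\infty,\\
\rho_n=\log^2(n)\Big\{\phi_{gn}L_g+\sum_{k=1}^p\phi_{\omega_kn}(L_{\omega_k}+L_g)\Big\}.
\end{gather*}
For given weights $\ba'$, we measure pairs and their differences in the seminorm
\[
\|(g,\ba)\|_{\ba'}^2=\int g^2\,dP_{\ba'}+\sum_{k=1}^p\sum_{l=1}^dE\{\alpha_k(\X_l,\X)^2\}.
\]

The excess risk is $R(\theta)=E(\ell_\theta-\ell_{\theta^*})$, where $\theta$ is held fixed in the expectation. Conditioning on $(\X,\Z)$ gives
\[
R(\theta)=E\{h(\eta_\theta)-h(\eta_{\theta^*})-h'(\eta_{\theta^*})(\eta_\theta-\eta_{\theta^*})\}.
\]
On $[-F_g,F_g]$ we have $\kappa\le h''\le1/4$, where $\kappa=h''(F_g)>0$. Hence, whenever $|g|,|g^*|\le F_g$,
\begin{equation}\label{eq:R}
\frac\kappa2E(\eta_\theta-\eta_{\theta^*})^2\le R(\theta)\le\frac18E(\eta_\theta-\eta_{\theta^*})^2 .
\end{equation}
This does not require $\theta\in\Theta$.

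Conditions \ref{c1}--\ref{c6} are listed in Section~\ref{sec:cond}. The first five concern the architecture and the boundedness of the signals. The last says that $R$ is strongly convex, with constant $\alpha_{\min}$, on the segments from $\theta_0$ to the points of $\Theta$.

\begin{Lem}\label{lem:mid}
Assume Conditions \ref{c1} and \ref{c6}. Then every $\theta\in\Theta$ satisfies
\[
\alpha_{\min}\|\theta-\theta_0\|_{\ba_0}^2\le4\{R(\theta)+R(\theta_0)\}.
\]
\end{Lem}
Lemma~\ref{lem:mid}, proved in Section~\ref{sec:pmid}, separates the components and does not involve the sample. The sample enters only through the next lemma, proved in Section~\ref{sec:prisk}.

\begin{Lem}\label{lem:risk}
Assume Conditions \ref{c1}--\ref{c5}. For all large $n$, with probability at least $1-n^{-1}$,
\[
R(\wh\theta)\le3R(\theta_0)+C\rho_n.
\]
\end{Lem}

\begin{Th}\label{th:1}
Assume Conditions \ref{c1}--\ref{c6}, and that $dP_{\ba_0}\ge m_h\,dP_{\ba^*}$ for a constant $m_h>0$. For all large $n$, with probability at least $1-n^{-1}$,
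\begin{multline}\label{eq:main}
\int\{\wh g(\z)-g^*(\z)\}^2dP_{\ba^*}(\z)+\sum_{k=1}^p\int\sum_{l=1}^d\{\wh\alpha_k(\x_l,\x)-\alpha_k^*(\x_l,\x)\}^2dP_{\X}(\x)\\
\le C\left(\rho_n+A_g^2+A_\omega^{2\gamma}\right).
\end{multline}
Moreover, $A_g\to0$ and $A_\omega\to0$. Hence the left side converges to zero in probability whenever $\rho_n\to0$, and in particular whenever the depths are bounded by a power of $\log n$.
\end{Th}
The proof, in Section~\ref{sec:pth}, combines the two lemmas with the triangle inequality.

\begin{Rem}\label{rem:rate}
An explicit rate follows from the approximation bound that \citet{wei2024} also quote. On the unit cube, $\inf_{f\in\mF_f}\|f-f^*\|_\infty^2\lesssim\phi_{fn}$ under Conditions \ref{c1}--\ref{c4}, with the $u$th summand in \ref{c2} multiplied by $(\beta_{fu}+t_{fu})/(2\beta_{fu}^*+t_{fu})$. This is shown in the proof of Theorem~1 of \citet{sh2020}, as corrected by \citet{shvu2024}. When this bound holds and $g^*$ is Lipschitz, the right side of (\ref{eq:main}) is $O(\rho_n)$. For depths of order $\log n$, this is $O(\max_f\phi_{fn}\log^3n)$.
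\end{Rem}

\section{Conclusion and Discussion}

Consistency of both NDL components follows from a midpoint inequality and a union bound. The proof needs no score estimate, no concentration of a Hessian, and no upper bound on the curvature. The Lipschitz constant of the outer network enters only through its logarithm, which is why the assumption on $M_L$ can be removed.

The curvature condition inherited from \citet{wei2024} remains strong, although we use it only on the segment from $\theta_0$ to $\wh\theta$. Section~\ref{sec:ex} verifies it in a two-channel model. Whether it holds for realistic brain signals is a question we do not address.

\newpage
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{Lem}{0}\renewcommand{\theLem}{S\arabic{Lem}}
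\setcounter{Pro}{0}\renewcommand{\thePro}{S\arabic{Pro}}

\section{Necessary Definitions and Conditions}\label{sec:cond}

For $\theta\in\Theta$ and $\epsilon\in[0,1]$, let $\theta_\epsilon=\theta_0+\epsilon(\theta-\theta_0)$ and $\Omega(\epsilon)=d^2\mL(\theta_\epsilon)/d\epsilon^2$. Since ReLU networks have kinks, we take this derivative in the sense of distributions, so that $E\Omega(\epsilon)=d^2R(\theta_\epsilon)/d\epsilon^2$. Proposition~\ref{pro:kink} treats pointwise derivatives. The conditions are numbered as in \citet{wei2024}, and $f$ ranges over $g,\omega_1,\ldots,\omega_p$.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} $F_f$ is a constant with $F_f\ge\max(K_f,1)$.
\item\label{c2} $\sum_{u=0}^{q_f}\log_2\{\max(4t_{fu},4\beta_{fu})\}\log_2n\le L_f\lesssim n\phi_{fn}$.
\item\label{c3} Every hidden layer of $\mF_f$ has width at least $cn\phi_{fn}$.
\item\label{c4} $s_f\asymp n\phi_{fn}\log n$.
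\item\label{c5} The entries of $\X$ and $\Z$ are bounded in absolute value by a constant $C_M$.
\item\label{c6} There is a constant $\alpha_{\min}>0$ such that $E\Omega(\epsilon)\ge\alpha_{\min}\|\theta-\theta_0\|_{\ba_0}^2$ on $(0,1)$ for every $\theta\in\Theta$.
\end{enumerate}

\section{Useful Lemmas}\label{sec:useful}

\begin{Lem}\label{lem:soft}
Assume Condition \ref{c5}. If $\|\omega_k-\wt\omega_k\|_\infty\le\delta$ for all $k$, then
\[
\sum_{l=1}^d|\alpha_k(\X_l,\X)-\wt\alpha_k(\X_l,\X)|\le2\delta,\qquad
\|\bS(\ba)-\bS(\wt\ba)\|_\infty\le2(p+1)C_M\delta.
\]
\end{Lem}
\noindent Proof: The derivative of a softmax vector $(\pi_l)$ in a direction $(u_l)$ has entries $\pi_l(u_l-\sum_j\pi_ju_j)$. Their absolute values sum to at most $2\max_l|u_l|$. Integrating along a segment gives the first bound, and (\ref{eq:S}) then gives the second. \eop

\begin{Lem}\label{lem:net}
Assume Conditions \ref{c2} and \ref{c4}, and let $n$ be large. Every network in $\mF_f$ is $n^{L_f+1}$-Lipschitz for $\|\cdot\|_\infty$. For every integer $m\ge1$, there is a subset of $\mF_f$ of size at most $\exp\{Cs_f(L_f+m)\log n\}$ that approximates each member of $\mF_f$ uniformly within $n^{-m}$.
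\end{Lem}
\noindent Proof: Drop the index $f$. For large $n$, the numbers $s$ and $L+1$, the input dimension, and the norm of every input are at most $n$. Delete the hidden units with no nonzero outgoing weight, and pad each hidden layer with zero units to width $n$. There are then at most $2n^3$ positions for parameters. Each of the $L+1$ layers has at most $n$ nonzero parameters, all in $[-1,1]$. It is therefore $n$-Lipschitz, and it maps the ball of radius $r\ge1$ into the ball of radius $nr$. This proves the first claim.

Cut $[-1,1]$ into intervals of length $\delta=n^{-L-3-m}$. Group the networks by the positions of their nonzero parameters and the intervals containing them. There are at most $(1+4n^3/\delta)^s$ groups. Pass between two networks of one group by exchanging one layer at a time. The input of layer $j\in\{0,\ldots,L\}$ has norm at most $n^{j+1}$, so its output changes by at most $n^{j+2}\delta$. The later layers multiply this change by at most $n^{L-j}$. The two networks thus differ by at most $(L+1)n^{L+2}\delta\le n^{-m}$. Choose one network from each group. \eop

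\begin{Lem}\label{lem:dense}
Assume Conditions \ref{c1}--\ref{c4}. Every shallow network $u(\x)=\sum_jc_j\sigma({\bf w}_j\trans\x-v_j)$ bounded by $F_f$ belongs to $\mF_f$ for all large $n$. Such networks are uniformly dense among the continuous functions bounded by $F_f$. In particular, $A_g\to0$ and $A_\omega\to0$.
\end{Lem}
\noindent Proof: By the homogeneity of $\sigma$ we may assume $\|{\bf w}_j\|_\infty,|v_j|\le1$, and by repeating terms that $|c_j|\le1$. Since $\sigma\circ\sigma=\sigma$, we can insert $L_f-1$ identity layers. The result has fixed width and $O(L_f)=o(s_f)$ nonzero parameters, so it lies in $\mF_f$ for large $n$.

Shallow ReLU networks are uniformly dense in the continuous functions on a cube \citep{leshno1993}. Given a continuous $\psi$ with $|\psi|\le F_f$ and $\delta\in(0,1)$, take $u$ within $\delta$ of $(1-\delta)\psi$. Then $|u|\le F_f$ because $F_f\ge1$, and $\|u-\psi\|_\infty\le(1+F_f)\delta$. \eop

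\section{Proof of Lemma~\ref{lem:mid}}\label{sec:pmid}

\noindent Proof: Let $D=\alpha_{\min}\|\theta-\theta_0\|_{\ba_0}^2$. By Condition \ref{c6}, the continuous function $R(\theta_\epsilon)+D\epsilon(1-\epsilon)/2$ is convex on $[0,1]$. Therefore
\[
R(\theta_{1/2})+D/8\le\{R(\theta_0)+R(\theta)\}/2,
\]
and $R(\theta_{1/2})\ge0$ by (\ref{eq:R}). \eop

\section{Proof of Lemma~\ref{lem:risk}}\label{sec:prisk}

\noindent Proof: Since $|h'-Y|\le1$, the loss is $1$-Lipschitz in the logit. Apply Lemma~\ref{lem:net} to $\mF_g$ with $m=1$ and to each $\mF_{\omega_k}$ with $m=L_g+2$. Let $\mN\subset\Theta$ consist of $\theta_0$ and all pairs built from these finite sets. By Condition \ref{c4}, $\log|\mN|\lesssim n\rho_n$. By Lemmas~\ref{lem:soft} and~\ref{lem:net}, each $\theta\in\Theta$ has a neighbor $\wt\theta\in\mN$ with
\begin{equation}\label{eq:near}
|\ell_\theta-\ell_{\wt\theta}|\le n^{-1}+n^{L_g+1}\cdot2(p+1)C_Mn^{-L_g-2}\le C/n.
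\end{equation}

Fix $\theta\in\mN$, and let $W=\ell_\theta-\ell_{\theta^*}$ and $\lambda=\kappa/4$. Then $EW=R(\theta)$, and $EW^2\le2R(\theta)/\kappa$ by (\ref{eq:R}). Also $\lambda|W|\le\kappa F_g/2\le1$, because $\kappa\le e^{-F_g}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
Ee^{\pm\lambda W}\le\exp\{\pm\lambda R(\theta)+\lambda R(\theta)/2\}.
\]
The sample mean of $W$ is $R_n(\theta)=\mL(\theta)-\mL(\theta^*)$. By independence and Markov's inequality, for $u>0$,
\[
\Pr\{|R_n(\theta)-R(\theta)|>R(\theta)/2+u\}\le2e^{-\lambda nu}.
\]
Take $u=\log(2n|\mN|)/(\lambda n)\lesssim\rho_n$. With probability at least $1-n^{-1}$,
\[
R(\theta)/2-u\le R_n(\theta)\le3R(\theta)/2+u\qquad\text{for all }\theta\in\mN.
\]
On this event, apply the lower bound to the neighbor of $\wh\theta$ and the upper bound to $\theta_0$. Using (\ref{eq:near}) and $R_n(\wh\theta)\le R_n(\theta_0)$, we obtain
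\[
R(\wh\theta)\le2R_n(\wh\theta)+2u+C/n\le2R_n(\theta_0)+2u+C/n\le3R(\theta_0)+4u+C/n.
\]
Since $n^{-1}\lesssim\rho_n$, the lemma follows. \eop

\section{Proof of Theorem~\ref{th:1}}\label{sec:pth}

\noindent Proof: By Lemma~\ref{lem:soft} and the H\"older continuity of $g^*$,
\[
|\eta_{\theta_0}-\eta_{\theta^*}|\le A_g+|g^*\{\bS(\ba_0)\}-g^*\{\bS(\ba^*)\}|\lesssim A_g+A_\omega^\gamma,
\]
so $R(\theta_0)\lesssim A_g^2+A_\omega^{2\gamma}$ by (\ref{eq:R}). Lemma~\ref{lem:soft} also gives $\|\theta_0-\theta^*\|_{\ba^*}^2\le A_g^2+4pA_\omega^2$. The left side of (\ref{eq:main}) is $\|\wh\theta-\theta^*\|_{\ba^*}^2$, and necessarily $m_h\le1$. On the event of Lemma~\ref{lem:risk}, Lemma~\ref{lem:mid} yields
\begin{align*}
\|\wh\theta-\theta^*\|_{\ba^*}^2
&\le\frac2{m_h}\|\wh\theta-\theta_0\|_{\ba_0}^2+2\|\theta_0-\theta^*\|_{\ba^*}^2\\
&\le\frac8{m_h\alpha_{\min}}\{4R(\theta_0)+C\rho_n\}+2A_g^2+8pA_\omega^2.
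\end{align*}
By Lemma~\ref{lem:dense}, $A_g,A_\omega\to0$. In particular $A_\omega^2\le A_\omega^{2\gamma}$ for large $n$, and (\ref{eq:main}) follows. \eop

\section{Relation to the Original Statement}\label{sec:rel}

\textit{The constant $M_L$}: Condition (C4) of \citet{wei2024} also requires $(s_g/L_g)^{L_g/2}\le M_L<\infty$. Conditions \ref{c2} and \ref{c4} give $s_g/L_g\ge c\log n$ and $L_g\ge2\log_2n$, so $M_L\ge2^{L_g}\ge n^2$ for large $n$. With $M_L$ fixed, their Theorem~1 is therefore vacuously true. If $M_L$ may grow, the requirement is empty, and the second example in Section~\ref{sec:ex} shows that consistency can fail.

Their Theorem~S1 bounds the left side of (\ref{eq:main}) by a sum of nonnegative terms, one of which is at least $cM_L\log(n)/n$. As the left side never exceeds $4F_g^2+2p$, that inequality holds trivially for large $n$. They deduce consistency by treating $M_L$ as a constant and taking
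\[
\rho_n'=\log^2(n)\sum_f\phi_{fn}L_f
\]
to tend to zero. Our $\rho_n$ has the same order as $\rho_n'$ when $L_g\lesssim\min_kL_{\omega_k}$.

\medskip
\textit{Lipschitz outer networks}: The purpose of $M_L$ in the original proof is to bound the gradient of the outer network. Our proof also covers this setting. Replace $\mF_g$ by a subclass of $M$-Lipschitz networks, with $M$ fixed, and define $g_0$ and $A_g$ relative to it. In Section~\ref{sec:prisk} we may then take $m=1$ for every class, which replaces $\rho_n$ by $\rho_n'$. In Section~\ref{sec:pth}, Lemma~\ref{lem:soft} and the Lipschitz continuity of $g_0$ and $\wh g-g_0$ give
\[
|\eta_{\theta_0}-\eta_{\theta^*}|\le A_g+CMA_\omega,\qquad
\|\wh\theta-\theta_0\|_{\ba^*}\le\|\wh\theta-\theta_0\|_{\ba_0}+CMA_\omega.
\]
Hence (\ref{eq:main}) holds with right side $C(\rho_n'+A_g^2+A_\omega^2)$, for every $\gamma$ and with no assumption on $dP_{\ba_0}/dP_{\ba^*}$. This has the leading term announced in \citet{wei2024}, without their additional term of order $\phi_{gn}^{1/2}\{\log(n)/n\}^{1/4}$.

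\medskip
\textit{The density ratio}: The original statement places a supremum norm around $dP_{\ba_0}/dP_{\ba^*}$, while its proof uses $m_h$ as an almost sure lower bound. Theorem~\ref{th:1} states the assumption in the form used.

\medskip
\textit{The curvature condition}: The original $\Omega$ serves as the second-order Taylor remainder of $\mL$, and we read it in that way. It has one parameter $\epsilon$ for each component, and it is our $\Omega(\epsilon)$ when these are equal. The original (C6) bounds its expectation from both sides, with an extra factor $T\ge1$ on the weights. It therefore implies \ref{c6}, together with $E\Omega(\epsilon)\le C$. One could instead read it with pointwise derivatives, which ignore the kinks. That version is covered as well, because it forces the kinks to be absent.

\begin{Pro}\label{pro:kink}
Assume Conditions \ref{c1}--\ref{c5}. Let $\Omega^\circ(\epsilon)$ be the pointwise second right derivative of $\mL(\theta_\epsilon)$. If $\alpha_{\min}\|\theta-\theta_0\|_{\ba_0}^2\le E\Omega^\circ(\epsilon)\le C$ for all $n$, $\theta\in\Theta$ and $\epsilon\in(0,1)$, then Condition \ref{c6} holds.
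\end{Pro}
\noindent Proof: Fix $\ba$ generated by shallow networks with $|\omega_k|\le F_{\omega_k}$, and let $\Delta=\bS(\ba)-\bS(\ba_0)$. Let $g$ be a zigzag function of the $(t,k)$th entry of its argument, with slopes $\pm B$ and $|g|\le1$. By Lemma~\ref{lem:dense}, $(\pm g,\ba)\in\Theta$ for large $n$. The logits along these two segments are $\eta=(1-\epsilon)v\pm\epsilon u$, where
\[
u(\epsilon)=g\{\bS(\ba_0)+\epsilon\Delta\},\qquad v(\epsilon)=g_0\{\bS(\ba_0)+\epsilon\Delta\}
\]
are bounded and piecewise linear. At $\epsilon=1/2$ we have $\eta'=(v'\pm u')/2+O(1)$ and $\eta''=2(\pm u'-v')$. The second derivative of the loss is at least $\kappa\eta'^2-|\eta''|$. Summed over the two signs, this is at least $c(u'^2+v'^2)-C$. Since $|u'|=B|\Delta_{tk}|$, we get $B^2E\Delta_{tk}^2\le C$, with $C$ free of $B$.

Letting $n\to\infty$ and then $B\to\infty$ shows that $\bS(\ba)=\bS(\ba^*)$ almost surely. By Lemmas~\ref{lem:soft} and~\ref{lem:dense}, this extends to the weights of every $\theta\in\Theta$. Thus $\eta_{\theta_\epsilon}$ is almost surely affine in $\epsilon$, and $\Omega^\circ=\Omega$. \eop

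\section{Examples of Theorem~\ref{th:1}}\label{sec:ex}

\textit{A two-channel model satisfying the conditions}: Let $d=2$ and $T=p=1$. Let $\X$ be uniform on $[0,1]^2$, $U$ uniform on $[-1,1]$, and $\xi$ a random sign, all independent. For $0<\delta\le1/4$, define the backgrounds by
\[
X_1+Z_1=U+\delta\xi(1-U^2),\qquad X_2+Z_2=U-\delta\xi(1-U^2).
\]
Then $\bS(\ba)=U+b\xi(1-U^2)\in[-1,1]$, where $b=\delta\{2\alpha_1(X_1,\X)-1\}$. Take $g^*(z)=z$, $\omega_1^*=0$, and architectures satisfying \ref{c1}--\ref{c4} with depths of order $\log n$. Then $\rho_n\to0$, and for large $n$ we have $\theta_0=\theta^*$ and $m_h=1$.

To verify \ref{c6}, let $u_\pm(z,b)$ be the inverses of the diffeomorphisms $u\mapsto u\pm b(1-u^2)$ of $[-1,1]$, and let $\psi=g-g^*$. A change of variables gives
\[
E\mL(\theta_\epsilon)=E\int_{-1}^1G\{z+\epsilon\psi(z),z,\epsilon b\}\,dz,\qquad
G(y,z,b)=\frac14\sum_\pm\{h(y)-yh'(u_\pm)\}\frac{\partial u_\pm}{\partial z}.
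\]
The function $G$ is smooth, even in $b$, and free of $\delta$. Hence $|G_{yb}|\le C|b|$. Moreover $G_{yy}\ge c$, and $\int G_{bb}(z,z,0)\,dz=E\{h''(U)(1-U^2)^2\}>0$. Since $|b|\le\delta$,
\[
E\Omega(\epsilon)\ge E\Big\{c\int\psi^2+cb^2-Cb^2\Big(\int|\psi|+|b|\Big)\Big\}\ge(c-C\delta)\Big(\int\psi^2+Eb^2\Big),
\]
with $c,C$ free of $\delta$. As $2\|\theta-\theta_0\|_{\ba_0}^2=\int\psi^2+\delta^{-2}Eb^2$, Condition \ref{c6} holds for a small fixed $\delta$.

\medskip
\textit{Inconsistency at excessive depth}: Let $d=p=1$, $T=3$, $\Z=0$ and $g^*=0$, and let $\X=(U,V,W)$ be uniform on $[0,1]^3$. Then $\ba\equiv1$, $\bS(\ba)=\X$ and $m_h=1$. Take $q_g=0$, $t_{g0}=3$, $\beta_{g0}=1$ and $K_g=F_g=2$, so that $n\phi_{gn}=n^{3/5}$. Condition \ref{c2} permits $L_g\asymp n^{3/5}$, which we choose. The two-sided curvature condition holds with constants $h''(2)$ and $1/4$. We construct an inconsistent minimizer. The construction uses the iterated tent map \citep{telgarsky2016} and the idea of memorizing $n$ labels in $\sqrt n$ blocks \citep{vardi2022}.

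Let $m=\lceil\sqrt n\rceil$. Sort the sample by $W_i$ and cut it into at most $m$ consecutive blocks of at most $m$ points. Let $I_b$ be the interval spanned by the $W_i$ in block $b$. With probability tending to one, these intervals are at least $n^{-3}$ apart and have total length at least $1/2$.

For integers $k$, the variables $\zeta_k(U,V)=2\dist(kU+V,\mathbb Z)$ are uniform on $[0,1]$ and pairwise independent. Condition on all $(W_i,Y_i)$. For a given block $b$, the events
\[
\{|\zeta_k(U_i,V_i)-Y_i|\le1/4\text{ for all $i$ in block $b$}\},\qquad0\le k<8^m,
\]
are then pairwise independent, and each has probability at least $4^{-m}$. By Chebyshev's inequality, the probability that none occurs is at most $2^{-m}$. So, with probability tending to one, every block $b$ has an index $k_b$ whose event occurs.

Let $\tau(y)=2\sigma(y)-4\sigma(y-1/2)$, whose $j$th iterate on $[0,1]$ is $\tau^j(y)=2\dist(2^{j-1}y,\mathbb Z)$. Define
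\[
y=\sum_b\sigma\{8^{-m}(k_bu+v)-n^3\dist(w,I_b)\},
\]
and let $\wh g(u,v,w)$ be $8\tau^{3m+1}(y)-4$ truncated to $[-2,2]$. With parameters in $[-1,1]$, each multiplication by $n^3$ takes $O(\log n)$ layers of constant width. Thus $\wh g$ has depth and width $O(m)$ and has $O(m\log n)$ nonzero parameters. After padding with identity layers, it lies in $\mF_g$ for large $n$.

For $w\in I_b$ we have $\tau^{3m+1}(y)=\zeta_{k_b}(u,v)$. Hence $\wh g(\X_i)=4Y_i-2$ for all $i$, so $\wh g$ minimizes every term of $\mL$ over $\mF_g$. Yet $|\wh g|=2$ on half of each slab $[0,1]^2\times I_b$. Therefore $\int(\wh g-g^*)^2dP_{\ba^*}\ge1$ with probability tending to one.

\end{document}
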